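\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\norm}[1]{\|#1\|}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title[Solution sets of smoothed ReLU network informed PDEs]{From one solution to any compact subset of the line: a sharp threshold for quadratically smoothed shallow ReLU network informed PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dong, Hinterm\"uller and Papafitsoros warned that smoothing the activation function of a monotone ReLU network $\NN$ might destroy the unique solvability of the Dirichlet problem $-\Delta y+\NN(y)=u$. We determine what happens for the standard piecewise quadratic smoothing and every monotonically increasing network $\NN:\R\to\R$ with one hidden layer. Let $-\Lambda$ be the least slope of the smoothed network, and let $\lambda_1<\lambda_2$ be the first two Dirichlet eigenvalues. If $\Lambda<\lambda_1$, every control has one state. If $\Lambda>\lambda_1$, every nonempty compact subset of $\R$ is homeomorphic to the full solution set for some bounded control, and no other sets occur as long as $\Lambda<\lambda_2$. Under the corresponding slope condition, the same sets arise for the approximate directional derivatives that were introduced as an alternative to smoothing the network. We also show that, for any smoothing profile whose derivative agrees with that of the ReLU outside a bounded interval, a suitable monotone network with two neurons admits arbitrarily many strictly stable states.
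\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context and motivation}
Our starting point is the optimal control problem
\begin{equation}\tag{$P_{\NN}$}
\begin{aligned}
&\text{minimize}\quad \tfrac12\norm{y-g}_{L^2(\Omega)}^2+\tfrac{\alpha}{2}\norm{u}_{L^2(\Omega)}^2\quad\text{over }(y,u)\in H_0^1(\Omega)\times\mathcal C_{ad},\\
&\text{subject to}\quad -\Delta y+\NN(y)=u\ \text{ in }\Omega,
\end{aligned}
\end{equation}
which was investigated by Dong, Hinterm\"uller and Papafitsoros in \cite{DHP}, see also \cite{DHPV}. The data are a bounded Lipschitz domain $\Omega\subset\R^d$, $d\ge2$, a target $g\in L^2(\Omega)$, a weight $\alpha>0$ and a set $\mathcal C_{ad}\subset L^2(\Omega)$ of admissible controls. The function $\NN$ is a neural network with activation $\sigma(t)=\max(t,0)$ which stands in for an unknown physical law. We only consider networks $\NN:\R\to\R$ that do not depend on the space variable, and we assume that they are monotonically increasing, not necessarily strictly. Every control then has exactly one state.

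A convenient way to make this problem differentiable is to replace $\sigma$, in every neuron, by a convex increasing $C^1$ approximation $\sigma_\epsilon$. The resulting network $\NN_\epsilon$ is called a \emph{canonical smoothing} of $\NN$ in \cite{DHP}. It leads to the state equation
\begin{equation}\label{Eeps}\tag{$E_{\NN_\epsilon}$}
-\Delta y+\NN_\epsilon(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,
\end{equation}
whose set of weak solutions we denote by $S_\epsilon(u)\subset H_0^1(\Omega)$. It is shown in \cite[Sections 2 and 3]{DHP} that $\NN_\epsilon$ need not be monotone and that the Browder--Minty argument for uniqueness can fail. This is one of the motivations for the nonsmooth descent algorithm developed there. However, no control with two states is exhibited, and the possible size of $S_\epsilon(u)$ is left open.

We study this question for the piecewise quadratic smoothing
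\begin{equation}\label{quad}
\sigma_\epsilon(t)=\frac{1}{2\epsilon}\Big(t+\frac\epsilon2\Big)^2\ \text{ if }|t|\le\frac\epsilon2,\qquad \sigma_\epsilon(t)=\sigma(t)\ \text{ otherwise},
\end{equation}
which is the first example in \cite{DHP}. Set $\Lambda_\epsilon:=\sup(-\NN_\epsilon')$, and let $\lambda_1<\lambda_2$ be the first two Dirichlet eigenvalues of $-\Delta$. Uniqueness for $\Lambda_\epsilon<\lambda_1$ is elementary. Our main result, Theorem \ref{thm:main}, concerns \emph{every} monotone network with one hidden layer and $\Lambda_\epsilon>\lambda_1$. It states that every nonempty compact set $K\subset\R$ is homeomorphic to $S_\epsilon(u)$ for some $u\in L^\infty(\Omega)$. Thus, with the network, the domain and $\epsilon$ fixed, the control alone can produce exactly $m$ states for any $m\ge1$, or an arc or a Cantor set of states. There is no range of slopes in which uniqueness fails while the number of states stays bounded. For $\lambda_1<\Lambda_\epsilon<\lambda_2$ we obtain a complete list of the solution sets up to homeomorphism. Deeper networks are covered whenever $\NN_\epsilon''$ has a downward jump.

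Counting the solutions of $-\Delta y+f(y)=u$, for a fixed $f$ and a variable right-hand side, is a classical subject. For a strictly convex nonlinearity whose derivative crosses only the first eigenvalue, there are at most two by the theorem of Ambrosetti and Prodi \cite{AP}. For $f(y)=y^3-\lambda y$ in low dimensions, with $\lambda$ slightly above $\lambda_1$, there are at most three \cite{CDT}. The closest earlier result known to us is due to Calanchi, Tomei and Zaccur \cite{CTZ}. Under mild assumptions on a smooth nonconvex nonlinearity, they find a right-hand side with at least four solutions. Continua of solutions are familiar when the slopes of $f$ take special resonant values, see for instance \cite[Section 2]{TZ}. For periodic ordinary differential equations of pendulum type, Ortega \cite{Ortega} and Katriel \cite{Katriel} obtained arbitrarily large finite numbers of solutions by designing the forcing. Here the whole solution set is prescribed, and the condition on the slopes is an open one which cannot be weakened. For optimality conditions in the presence of multivalued control-to-state maps we refer to Vexler \cite{Vexler}.

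We use two ideas from this literature. The first is the reduction to a scalar equation $B(t)=0$ along a curve of states, a variant of the method of Berger and Podolak \cite{BP}. The second is to choose one solution first, with a suitable distribution of values, and to read off the right-hand side afterwards, compare \cite{CTZ,Katriel,Ortega}. The new step exploits a jump of $f''$ at a point $\kappa$. Because of this jump, $B''(t)$ contains an integral over the region where the state exceeds $\kappa$. The speed at which that region grows with $t$ depends on the steepness of the state along its boundary, and the control can change this steepness. We adjust it by a fixed point argument until $B$ coincides, on an interval, with a prescribed function.

\subsection{Structure of the paper}
Section \ref{sec:basic} collects basic properties of the solution sets and sets up the scalar reduction. The main theorem is stated and proved in Section \ref{sec:main}. In Section \ref{sec:impl} we treat box constraints with $\epsilon\to0$, the approximate directional derivatives of \cite{DHP}, and other smoothings, including convolution with the standard mollifier.

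\section{Basic facts on the smoothed state equation}\label{sec:basic}

\subsection{Notation and elementary properties}
We write $\mathfrak m$ for the Lebesgue measure and $\norm{\cdot}_r$ for the $L^r(\Omega)$ norm, and we fix an exponent $d<p<\infty$. Integrals of functions of $x$ are over $\Omega$ unless indicated otherwise. We set
\[
X:=\{w\in H_0^1(\Omega):\Delta w\in L^\infty(\Omega)\},\qquad \norm w_X:=\norm{\Delta w}_\infty .
\]
Let $e\in X$ solve $-\Delta e=1$, and let $\varphi_1>0$ be the first Dirichlet eigenfunction, normalized by $\int\varphi_1=1$.

We use the following standard facts \cite[Chapters 4, 8 and 9]{GT}. The operator $(-\Delta)^{-1}$ is compact from $L^p(\Omega)$ into $C(\overline\Omega)\cap H_0^1(\Omega)$, and into $C^1$ on compact subsets of $\Omega$. If $z\in H_0^1(\Omega)$ solves $-\Delta z+qz=\phi$, then $\norm z_\infty\le C(\norm z_2+\norm\phi_p)$, where $C$ depends on $q$ only through a bound for $\norm q_\infty$. Functions with a locally Lipschitz Laplacian obey interior $C^2$ estimates. Finally, if $w\in H_0^1(\Omega)$, $\Delta w\in L^2(\Omega)$ and $m\ge0$, then
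\begin{equation}\label{barrier}
(-\Delta w)\operatorname{sign}w\le m\quad\Longrightarrow\quad |w|\le m\,e,
\end{equation}
as one sees by testing with $(\pm w-me)^+$. In particular $|w|\le\norm w_X\,e$ for $w\in X$.

Throughout, $f$ denotes a function with the following property.
\begin{itemize}
\item[(A)] $f\in C^1(\R)$, the derivative $f'$ is bounded and uniformly continuous, and $f$ is the sum of a monotonically increasing function and a bounded function.
\end{itemize}
All smoothed networks in this paper satisfy (A), since $\NN_\epsilon-\NN$ is bounded by \cite[Proposition 2.6]{DHP}. We denote by $\Sigma_f(u)\subset H_0^1(\Omega)$ the set of solutions of $-\Delta y+f(y)=u$. For $q\in L^\infty(\Omega)$, let $\mu(q)$ be the lowest Dirichlet eigenvalue of $-\Delta+q$. A solution $y$ is \emph{strictly stable} if $\mu(f'(y))>0$.

\begin{proposition}\label{prop:basic}
Let $f$ satisfy {\rm(A)}, let $\Lambda=\sup(-f')$ and $u\in L^2(\Omega)$. Then $\Sigma_f(u)$ is nonempty and compact. There is $W>0$, independent of $u$, such that the difference $w$ of any two solutions satisfies $\norm w_\infty+\norm w_X\le W$. Moreover:
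\begin{enumerate}
\item If $\Lambda<\lambda_1$, then $\Sigma_f(u)$ is a point. If $\Lambda=\lambda_1$, it is a point or a line segment.
\item If $\Lambda<\lambda_2$, then $\Sigma_f(u)$ is homeomorphic to a compact subset of $\R$.
\end{enumerate}
\end{proposition}

\begin{proof}
The energy of the equation is coercive and weakly lower semicontinuous, so a solution exists. The bound on $w$ follows from (A) and \eqref{barrier}, and it implies compactness. Testing the equation for $w$ with $w$ gives $\norm{\nabla w}_2^2\le\Lambda\norm w_2^2$. For $\Lambda<\lambda_1$ this forces $w=0$. For $\Lambda=\lambda_1$ it forces $w\in\R\varphi_1$, and $\Sigma_f(u)$ is convex because the energy is convex. For $\Lambda<\lambda_2$ it shows that $y\mapsto\int y\varphi_1$ is injective on $\Sigma_f(u)$.
\end{proof}

\subsection{Reduction to a scalar equation}
Let $\mu^0(q)$ be the minimum of the Rayleigh quotient of $-\Delta+q$ over the functions in $H_0^1(\Omega)$ with zero mean. Principal eigenfunctions have a sign, so $\mu^0(q)>\mu(q)$. Both numbers are sequentially continuous under weak-$*$ convergence of $q$, by the compact embedding of $H_0^1(\Omega)$ into $L^2(\Omega)$. Hence there is $\gamma>0$ such that $\mu^0(q)\ge\mu(q)+3\gamma$ whenever $\norm q_\infty\le\norm{f'}_\infty$.

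If in addition $\mu(q)\ge-2\gamma$, then $-\Delta+q$ is uniformly coercive on functions with zero mean. By the Lax--Milgram lemma, the problem
\begin{equation}\label{bordered}
-\Delta z+qz=\phi+b,\qquad \int z=t
\end{equation}
has a unique solution $(z,b)\in H_0^1(\Omega)\times\R$, and $\norm z_\infty+|b|\le C(\norm\phi_p+|t|)$. For $t=0$ we write $z=R_q\phi$. The operators $R_q$ are uniformly bounded from $L^p(\Omega)$ to $C(\overline\Omega)$ and from $L^\infty(\Omega)$ to $X$. They are symmetric, so by duality they are also uniformly bounded on $L^1(\Omega)$.

Let $\mathcal F$ be the class of functions $F(x,s)$ which are measurable in $x$ and $C^1$ in $s$, vanish at $s=0$, and for which $\partial_sF(x,\cdot)$ obeys the same bound and modulus of continuity as $f'$. For $v\in L^\infty(\Omega)$ and a compactly supported probability measure $\nu$ on $\R$, it contains
\[
F_v(x,s):=f(v(x)+s)-f(v(x))\quad\text{and}\quad F_\nu(s):=\int_\R\big(f(r+s)-f(r)\big)\,d\nu(r).
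\]
We write $F_n\rightharpoonup F$ in $\mathcal F$ if $\partial_sF_n(\cdot,s)\to\partial_sF(\cdot,s)$ weakly-$*$ for each $s$. If moreover $w_n\to w$ in $L^\infty(\Omega)$, then approximating $w$ by simple functions shows that
\begin{equation}\label{weakcomp}
F_n(\cdot,w_n)\to F(\cdot,w),\qquad\partial_sF_n(\cdot,w_n)\to\partial_sF(\cdot,w)\qquad\text{weakly-$*$ in }L^\infty(\Omega).
\end{equation}

\begin{lemma}\label{lem:red}
There are $\eta_0,t_0,C>0$, depending only on $f$ and $\Omega$, such that the following holds for every $F\in\mathcal F$ with $\mu(\partial_sF(\cdot,0))>-\gamma$.
\begin{enumerate}
\item For $|t|\le t_0$ there is exactly one pair $(w_t,B(t))\in X\times\R$ with
\begin{equation}\label{fiber}
-\Delta w_t+F(\cdot,w_t)=B(t),\qquad\int w_t=t,\qquad\norm{w_t}_\infty\le\eta_0 .
\end{equation}
It is $C^1$ in $t$ and vanishes at $t=0$. With $q_t:=\partial_sF(\cdot,w_t)$ and $z_t:=\partial_tw_t$ we have $\mu(q_t)\ge-2\gamma$ and
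\begin{equation}\label{zeq}
-\Delta z_t+q_tz_t=B'(t),\qquad\int z_t=1,\qquad\norm{z_t}_X\le C.
\end{equation}
\item $\operatorname{sign}B'(t)=\operatorname{sign}\mu(q_t)$.
\item If $F_n\rightharpoonup F$, then {\rm(i)} applies to $F_n$ for large $n$. The corresponding functions satisfy $B_n\to B$ in $C^1([-t_0,t_0])$, and $w_{n,t}\to w_t$, $z_{n,t}\to z_t$ uniformly in $(t,x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\eta_0$ such that $|\partial_sF(x,s)-\partial_sF(x,0)|\le\gamma$ for $|s|\le\eta_0$. The difference of two solutions of \eqref{fiber} solves a homogeneous problem \eqref{bordered} with $\mu(q)\ge-2\gamma$, so it vanishes. The map $(w,b)\mapsto(-\Delta w+F(\cdot,w)-b,\int w)$ from $X\times\R$ to $L^\infty(\Omega)\times\R$ has a uniformly continuous derivative, which is invertible at the origin. All bounds are uniform in $F$, so the inverse function theorem gives (i).

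Let $Q$ be the quadratic form of $-\Delta+q_t$. If $\phi$ has zero mean, then $Q(az_t+\phi)=a^2B'(t)+Q(\phi)$ by \eqref{zeq}, and $Q(\phi)\ge\gamma\norm\phi_2^2$. This proves (ii).

For (iii), let $t_n\to t$. The functions $w_{n,t_n}$ and $z_{n,t_n}$ are bounded in $X$, and the numbers $B_n(t_n)$ and $B_n'(t_n)$ are bounded. By \eqref{weakcomp}, every subsequential limit solves \eqref{fiber} and \eqref{zeq}. The claim follows from uniqueness.
\end{proof}

For $F=F_v$ we call $B$ the \emph{reduced function of $v$} and write $y_t:=v+w_t$. If $v\in X$ and $u=-\Delta v+f(v)$, then the elements of $\Sigma_f(u)$ that are uniformly close to $v$ are precisely the functions $y_t$ with $t$ small and $B(t)=0$.

\subsection{Oscillating states}\label{sec:osc}
A bounded sequence $(v_n)$ in $L^\infty(\Omega)$ \emph{generates} $\nu$ if $\psi(v_n)\to\int\psi\,d\nu$ weakly-$*$ for all continuous $\psi$. The same then holds for piecewise continuous $\psi$ whose jump points are not atoms of $\nu$. The property is preserved under perturbations of $v_n$ that tend to zero uniformly, and it implies $F_{v_n}\rightharpoonup F_\nu$.

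We will need a specific form of the usual construction of such sequences. Fix $s_0>0$ and set $\eta_1=s_0/\norm e_\infty$. Let $P_n\in C^\infty([0,1])$ be uniformly bounded profiles, equal to $s_0$ near $0$ and $1$, whose distributions converge weakly to $\nu$. They exist for every compactly supported $\nu$, by approximation of its quantile function. Take an open set $\omega_n\Subset\Omega$ with $\mathfrak m(\Omega\setminus\omega_n)<1/n$, and $\chi_n\in C_c^\infty(\Omega;[0,1])$ equal to $1$ on $\omega_n$. By Vitali's theorem, finitely many disjoint closed balls $D_i\subset\omega_n$ cover $\Omega$ up to measure $1/n$. Denote their centers by $x_i$. Their radii $r_i\le1/n$ may be taken as small as we wish after $P_n$ and $\omega_n$ have been chosen. Set
\begin{equation}\label{micro}
v_n(x)=P_n\big(|x-x_i|^d/r_i^d\big)\ \text{ in }D_i,\qquad v_n=\chi_ns_0+(1-\chi_n)\eta_1e\ \text{ elsewhere}.
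\end{equation}
Then $v_n\in X\cap C^\infty(\Omega)$, and $\eta_1e\le v_n\le s_0$ outside the balls. On each ball, $v_n$ has the same normalized distribution as $P_n$. Hence $(v_n)$ generates $\nu$.

\section{Prescribing the solution set}\label{sec:main}

\subsection{The main result}
We can now describe the solution sets of \eqref{Eeps}.

\begin{theorem}\label{thm:main}
Let $\NN:\R\to\R$ be a monotonically increasing ReLU network with one hidden layer. Let $\epsilon>0$, let $\NN_\epsilon$ be its canonical smoothing under \eqref{quad}, and let $\Lambda_\epsilon=\sup(-\NN_\epsilon')$.
\begin{enumerate}
\item For every $u\in L^2(\Omega)$, the set $S_\epsilon(u)$ is a point if $\Lambda_\epsilon<\lambda_1$, and a point or a segment if $\Lambda_\epsilon=\lambda_1$.
\item If $\Lambda_\epsilon>\lambda_1$, then for every nonempty compact $K\subset\R$ there is $u\in L^\infty(\Omega)$ such that $y\mapsto\int y$ is a homeomorphism from $S_\epsilon(u)$ onto a translated and dilated copy of $K$.
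\item If $\lambda_1<\Lambda_\epsilon<\lambda_2$, then the sets $S_\epsilon(u)$, $u\in L^2(\Omega)$, are up to homeomorphism exactly the nonempty compact subsets of $\R$.
\end{enumerate}
The same holds for any number of hidden layers if, in {\rm(ii)} and {\rm(iii)}, $\NN_\epsilon''$ has at least one downward jump.
\end{theorem}

We deduce this from a statement about general nonlinearities. For a piecewise polynomial $f$, we denote by $f''$ and $f'''$ the piecewise derivatives, and by $j_\kappa:=f''(\kappa+)-f''(\kappa-)$ the jump at a breakpoint $\kappa$. In the rest of this section we assume the following condition, which implies (A).
\begin{itemize}
\item[(H)] $f\in C^1(\R)$ is piecewise polynomial with finitely many breakpoints, and it is affine with nonnegative slope on both unbounded pieces. Moreover $\inf f'<-\lambda_1$, and $j_\kappa<0$ for some breakpoint $\kappa$.
\end{itemize}

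\begin{theorem}\label{thm:general}
Assume {\rm(H)}. Let $\beta_0\in C_c^\infty((-2,2))$ satisfy $\beta_0(0)=\beta_0'(0)=0$ and $s\beta_0(s)\ge0$ for $|s|\ge1$. Then there are $u\in L^\infty(\Omega)$, $\delta>0$ and a $C^1$ curve $Y:[-1,1]\to X$ with $\int Y(s)=\int Y(0)+\delta s$, such that
\[
\Sigma_f(u)=\{Y(s):|s|\le1,\ \beta_0(s)=0\}
\]
and $\operatorname{sign}\mu(f'(Y(s)))=\operatorname{sign}\beta_0'(s)$ for $|s|\le1$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:basic} it suffices to prove (ii). The function $f=\NN_\epsilon$ is $C^1$ and piecewise polynomial. Since $f-\NN$ is bounded, $f$ is affine with nonnegative slope on the unbounded pieces. For one hidden layer, $f'$ is piecewise affine, bounded and not constant. It is therefore not convex, so $f''$ has a downward jump. Thus (H) holds.

After a translation and a dilation, $0\in K\subset[-1,1]$. Take $k\in C_c^\infty((-2,2))$ with $k\ge0$ whose zero set in $[-1,1]$ is $K$, and apply Theorem \ref{thm:general} to $\beta_0(s)=s^3k(s)$.
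\end{proof}

The proof of Theorem \ref{thm:general} occupies the next three subsections.

\subsection{Higher derivatives of the reduced function}
Although $f''$ is discontinuous, $B$ has further derivatives when the states cross the breakpoints transversally.

\begin{lemma}\label{lem:second}
Let $v\in C(\overline\Omega)$ be locally Lipschitz with $\mu(f'(v))>-\gamma$, and let $I\subset[-t_0,t_0]$ be a compact interval. Suppose that, for every breakpoint $\kappa$, the sets $\{y_t=\kappa\}$, $t\in I$, are null sets and $t\mapsto\mathbf 1_{\{y_t>\kappa\}}$ is Lipschitz from $I$ to $L^1(\Omega)$. Then $t\mapsto(z_t,B'(t))$ is $C^1$ from $I$ to $C(\overline\Omega)\times\R$, with
\begin{equation}\label{B2}
\dot z_t:=\partial_tz_t=-R_{q_t}\big(f''(y_t)z_t^2\big),\qquad B''(t)=\int f''(y_t)z_t^3 .
\end{equation}
Moreover $\norm{\dot z_t}_X\le C(f,\Omega)$, the map $t\mapsto\dot z_t$ is Lipschitz into $L^1(\Omega)$, and $(t,x)\mapsto w_t(x)$ is locally $C^{1,1}$ on $I\times\Omega$.
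\end{lemma}

\begin{proof}
The map $t\mapsto q_t=f'(y_t)$ is Lipschitz into $L^\infty(\Omega)$. By dominated convergence it is $C^1$ into $L^p(\Omega)$, with derivative $f''(y_t)z_t$. From \eqref{bordered} and \eqref{zeq} we get
\begin{equation}\label{diff}
z_{t'}-z_t=-R_{q_{t'}}\big((q_{t'}-q_t)z_t\big),\qquad B'(t')-B'(t)=\int(q_{t'}-q_t)z_tz_{t'},
\end{equation}
as well as $R_q-R_{q'}=R_q(q'-q)R_{q'}$. These identities give \eqref{B2} and the bound in $X$. By assumption $t\mapsto f''(y_t)z_t^2$ is Lipschitz into $L^1(\Omega)$, and the $L^1$ bound for $R_q$ transfers this property to $\dot z_t$. Finally, $\Delta w_t$ is locally Lipschitz, uniformly in $t$, so $D_x^2w_t$ is locally bounded. The remaining second derivatives $\nabla z_t$ and $\dot z_t$ are locally bounded as well.
\end{proof}

\begin{lemma}\label{lem:coarea}
Let $I$ be a compact interval or rectangle, and let $H,Z:I\times\Omega\to\R$ be continuous. Suppose that $\{H=0\}$ is compact and that, near this set, $H$ is $C^{1,1}$ with $\nabla_xH\ne0$. Suppose also that $Z$ is bounded, locally Lipschitz and $C^1$ in $t\in I$, and that $\partial_tZ$ is bounded and Lipschitz from $I$ to $L^1(\Omega)$. Then $\Psi(t)=\int_{\{H(t,\cdot)>0\}}Z\,dx$ belongs to $C^{1,1}(I)$, and
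\[
\partial_t\Psi=\int_{\{H>0\}}\partial_tZ\,dx+\int_{\{H=0\}}\frac{Z\,\partial_tH}{|\nabla_xH|}\,dS .
\]
\end{lemma}

\begin{proof}
We localize in $t$ and use a partition of unity in $x$. On each piece, either the sign of $H$ does not depend on $t$, or $\{H>0\}=\{x_d>\phi(t,x')\}$ in rotated coordinates, with $\phi\in C^{1,1}$. The Leibniz rule gives the formula. The surface term becomes $-\int Z(t,x',\phi)\,\partial_t\phi\,dx'$, whose integrand is Lipschitz in $t$. The volume term is Lipschitz because $\mathbf 1_{\{H>0\}}$ and $\partial_tZ$ are both bounded and Lipschitz into $L^1(\Omega)$.
\end{proof}

\begin{definition}
A function $v\in X\cap C^2(\Omega)$ is regular if, for every breakpoint $\kappa$, we have $\nabla v\ne0$ on $\Gamma_\kappa:=\{x\in\Omega:v(x)=\kappa\}$, and $|v-\kappa|/e$ has a positive lower bound near $\partial\Omega$.
\end{definition}

In this case $\Gamma_\kappa$ is a compact hypersurface or empty. By \eqref{barrier}, a perturbation that is small in $X$ can change the sign of $v-\kappa$ only near $\Gamma_\kappa$, and there it is small in $C^1$. Hence, if $v\in X\cap C^2(\Omega)$ and $y_t$ is regular, Lemma \ref{lem:second} applies in a neighborhood of $t$. Write $f''$ as a sum of terms $\mathbf 1_{(\kappa,\infty)}\cdot(\text{polynomial})$ and apply Lemma \ref{lem:coarea} to each of them. We find that $B$ is $C^3$ near $t$, with
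\begin{equation}\label{B3}
B'''(t)=\int f'''(y_t)z_t^4+3\int f''(y_t)z_t^2\dot z_t+\sum_\kappa j_\kappa\int_{\{y_t=\kappa\}}\frac{z_t^4}{|\nabla y_t|}\,dS .
\end{equation}

\subsection{A control with a single degenerate state}
We first construct a state at which $B$ vanishes to exactly third order, and whose control admits no other state.

\begin{proposition}\label{prop:cusp}
Assume {\rm(H)}. There is a regular function $v_*$ which attains every breakpoint in $\Omega$, whose reduced function satisfies
\[
B_*'(0)=B_*''(0)=0<B_*'''(0),
\]
and for which $\Sigma_f(-\Delta v_*+f(v_*))=\{v_*\}$.
\end{proposition}

\begin{proof}
\emph{Step 1: A measure.} Choose $\ell\in(\inf f',-\lambda_1)$ different from the finitely many values that $f'$ takes at breakpoints and at zeros of $f''$. Then $E=\{f'<\ell\}$ is a finite union of bounded intervals $(a_i,b_i)$ with $f''(a_i)<0<f''(b_i)$. Take $s_\infty$ larger than $W+1$ plus the largest breakpoint, with $W$ from Proposition \ref{prop:basic}. Since $f'(s_\infty)\ge0$, there is $\vartheta\in(0,1)$ such that
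\[
\nu=\frac{\vartheta}{\mathfrak m(E)}\mathbf 1_E\,dr+(1-\vartheta)\delta_{s_\infty}
\]
satisfies $\int f'\,d\nu=-\lambda_1$. For $s\ne0$ we have $\int_{E+s}(f'-\ell)>\int_E(f'-\ell)$, because the integrand is negative exactly on $E$. Consequently
\begin{equation}\label{bathtub}
F_\nu'(s)>F_\nu'(0)=-\lambda_1\qquad\text{for }0<|s|\le W.
\end{equation}
Near each breakpoint $\kappa$, the measure $\nu$ has a constant density $\nu_\kappa\ge0$. Integration over the intervals $(a_i,b_i)$ gives
\begin{equation}\label{moments}
\int f''\,d\nu=0,\qquad c_0:=\int f'''\,d\nu+\sum_\kappa j_\kappa\nu_\kappa=\frac{\vartheta}{\mathfrak m(E)}\sum_i\big(f''(b_i)-f''(a_i)\big)>0 .
\end{equation}

\emph{Step 2: States that generate $\nu$.} Fix a nondegenerate compact interval $J\subset E\setminus\{0\}$ which contains no breakpoint and on which $f''>0$. Fix $s_0>0$ such that $(0,2s_0]$ meets neither $J$ nor the breakpoints. Choose $\varrho\in(0,1)$ such that the closures of the intervals $I_\kappa=(\kappa-\varrho,\kappa+\varrho)$ are disjoint and avoid $J$, $\partial E$ and $s_0$.

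Let the profile $P_n$ traverse each $(a_i,b_i)$ once with constant speed $(1+o(1))\mathfrak m(E)/\vartheta$, and rest at $s_\infty$ for a time $1-\vartheta+o(1)$. The remaining time, which tends to zero, is used for the initial and final rests at $s_0$ and for smooth connecting paths. We arrange that $P_n$ crosses every $I_\kappa$, and that it changes its speed only outside these intervals. Then $P_n^{-1}(I_\kappa)$ consists of finitely many intervals, each mapped affinely onto $I_\kappa$. Their slopes $\pi_l$ satisfy
\begin{equation}\label{slopes}
|\pi_l|\ge2\varrho,\qquad\sum_l\frac1{|\pi_l|}=\frac{\mathfrak m(P_n^{-1}(I_\kappa))}{2\varrho}\to\nu_\kappa .
\end{equation}
Define $v_n$ by \eqref{micro}. On $D_i$ we use the coordinates $x=x_i+r_im^{1/d}\omega$, with $m\in[0,1]$ and $|\omega|=1$. Then $dx=\mathfrak m(D_i)\,dm\,d\omega$, where $d\omega$ is the normalized surface measure. The sets $P_n^{-1}(I_\kappa)$ stay away from $m=0$. By the interior gradient estimate on $\overline{\omega_n}$, we can take the radii so small that $|\partial_mw|\le\varrho/n$ on these sets whenever $\norm w_X\le1$.

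Fix $0\le\chi\in C_c^\infty(\R)$, not identically zero and supported in $J$. For small $|a|$, the map $T_a(r)=r+a\chi(r)$ is a diffeomorphism which preserves $J$. We set $v_n^a=T_a\circ v_n$.

Let $y=v_n^a+w$ with $w\in X\cap C^2(\Omega)$, $\norm w_X\le\min(1,\eta_1/2)$ and $\norm w_\infty<\varrho$. Outside the balls we have $\eta_1e/2\le y<2s_0$. Along each ray in $D_i$, the function $y$ takes the value $\kappa$ exactly once in each interval of $P_n^{-1}(I_\kappa)$ and nowhere else. At these points $|\partial_my-\pi_l|\le|\pi_l|/(2n)$. Hence $y$ is regular and attains every breakpoint. The contribution of the $l$-th interval in $D_i$ to $\int_{\{y=\kappa\}}\phi/|\nabla y|\,dS$ equals $\mathfrak m(D_i)\int\phi/|\partial_my|\,d\omega$. Summing and using \eqref{slopes}, we obtain for any sequence $y_n$ of such functions
\begin{equation}\label{surface}
\int_{\{y_n=\kappa\}}\frac{\phi_n}{|\nabla y_n|}\,dS\to\nu_\kappa\int\phi\qquad\text{whenever }\phi_n\to\phi\text{ in }C(\overline\Omega).
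\end{equation}

\emph{Step 3: Choice of $a$.} Let $\nu^a$ be the image of $\nu$ under $T_a$. If $a_n\to a$, then $(v_n^{a_n})$ generates $\nu^a$. Thus Lemma \ref{lem:red} applies to $F_{\nu^a}$ and to $F_{v_n^a}$ for all small $|a|$ and large $n$. Denote the resulting scalar functions by $B^a$ and $B_n^a$. As $f''>0$ near $J$, the difference $F_{\nu^a}'(s)-F_\nu'(s)$ has the sign of $a$ for small $|s|$ and $|a|$. By \eqref{bathtub} and Lemma \ref{lem:red}(ii), there is therefore $t_1>0$ such that, for $|t|\le t_1$ and small $a>0$,
\[
(B^a)'(t)>0,\qquad(B^{-a})'(0)<0,\qquad(B^0)'(t)>0\ \text{ unless }t=0 .
\]
We take $t_1$ so small that Step 2 applies to all $w_t$ with $|t|\le t_1$.

By Lemma \ref{lem:red}(iii), the number $\min_{|t|\le t_1}(B_n^a)'(t)$ is continuous in $a$. For each small $a>0$ and large $n$, it is positive at $a$ and negative at $-a$. Hence it vanishes at some $a_n$, with $a_n\to0$. Write $B_n=B_n^{a_n}$, and let $y_{n,t}$ be the corresponding states. The minimum is attained at points $t_n$ which tend to $0$, because $B_n'\to(B^0)'$ uniformly. Thus, for large $n$,
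\begin{equation}\label{double}
B_n'(t_n)=B_n''(t_n)=0 .
\end{equation}

Let $t_n'\to0$ be any sequence. Then $(y_{n,t_n'})$ generates $\nu$, and $z_{n,t_n'}\to\varphi_1$ uniformly. The functions $\dot z_{n,t_n'}$ are relatively compact in $C(\overline\Omega)$, and $f''(y_{n,t_n'})\to0$ weakly-$*$ by \eqref{moments}. So the middle term in \eqref{B3} tends to zero. With \eqref{moments} and \eqref{surface} we conclude that
\begin{equation}\label{third}
B_n'''(t_n')\to c_0\int\varphi_1^4>0 .
\end{equation}

\emph{Step 4: Uniqueness.} We show that $v_*=y_{n,t_n}$ has the required properties for large $n$. Near $0$ its reduced function is $B_n(t_n+\cdot)-B_n(t_n)$, so only the last assertion remains.

Suppose that, along a subsequence, $y_{n,t_n}+\tilde w_n$ is a different solution for the same control. By Proposition \ref{prop:basic} and \eqref{weakcomp}, a further subsequence of $(\tilde w_n)$ converges uniformly to a solution of $-\Delta w+F_\nu(w)=0$ with $\norm w_\infty\le W$. By \eqref{bathtub}, $sF_\nu(s)>-\lambda_1s^2$ for $0<|s|\le W$. Testing with $w$ therefore gives $w=0$.

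By Lemma \ref{lem:red}(i), the second solution equals $y_{n,t_n'}$ for some $t_n'\to0$ with $t_n'\ne t_n$ and $B_n(t_n')=B_n(t_n)$. Taylor's formula and \eqref{double} now yield a zero of $B_n'''$ between $t_n$ and $t_n'$. This contradicts \eqref{third}.
\end{proof}

\subsection{Modifying the state near a level set}
We now change $v_*$ in a thin layer around the set where it equals a breakpoint with a downward jump.

\begin{proof}[Proof of Theorem \ref{thm:general}]
\emph{Step 1: Preparations.} Fix a breakpoint $\kappa$ with $j_\kappa<0$, and let $\Gamma=\{x\in\Omega:v_*(x)=\kappa\}$. By Lemma \ref{lem:red}(ii), $\mu(f'(v_*))=0$. Let $\varphi\in X\cap C^2(\Omega)$ be the corresponding positive eigenfunction with $\int\varphi=1$. It is the function $z_0$ that belongs to $v_*$. Set
\[
c:=B_*'''(0)>0,\qquad c_1:=-j_\kappa\int_\Gamma\frac{\varphi^4}{|\nabla v_*|}\,dS>0,\qquad\tau:=\frac{\kappa-v_*}{\varphi}\in C^2(\Omega).
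\]
The range of $v_*$ contains all values between the extreme breakpoints. We can therefore fix $0\le\psi\in C_c^\infty(\Omega)$, not identically zero, on whose support $v_*$ avoids the breakpoints and $f''(v_*)>0$.

Since $v_*$ is regular and $\varphi\le\norm\varphi_Xe$, the function $|\tau|$ has a positive lower bound near $\partial\Omega$. On $\Gamma$ we have $\nabla\tau=-\nabla v_*/\varphi$. Hence, for a small $r_0>0$, the set $U=\{|\tau|\le r_0\}$ is a compact neighborhood of $\Gamma$ on which $\nabla v_*\cdot\nabla\tau<0$, $\psi=0$, and $v_*$ attains no other breakpoint. The flow of $\nabla\tau/|\nabla\tau|^2$ gives a $C^1$ diffeomorphism from $\Gamma\times[-r_0,r_0]$ onto $U$.

Next we choose a smooth odd function $\beta_1$ with
\[
\beta_1=0\text{ on }[-1,1],\qquad\beta_1''>0\text{ on }(1,\infty),\qquad\beta_1'''\le c+\tfrac{c_1}2,\qquad\beta_1''(s)=cs\text{ for }|s|\ge L,
\]
for some $L\ge5$. For this, take $\beta_1''(s)=cs\,k(s)$ for $s\ge1$, where $k$ increases from $0$ to $1$ so slowly that $cs\,k'(s)\le c_1/2$. This is possible because $\int_1^\infty ds/s=\infty$. Let $\beta$ be the sum of $\beta_1$ and a positive multiple of $\beta_0$, so small that $\beta'''<c+c_1$. The zeros of $\beta$ are exactly the zeros of $\beta_0$ in $[-1,1]$. Furthermore, for some $c_2>0$,
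\begin{equation}\label{betasign}
\beta(s)/s>0,\qquad\beta'(s)>0,\qquad\beta''(s)/s\ge c_2\qquad\text{for }|s|\ge2 .
\end{equation}
Define $\rho$ by
\begin{equation}\label{rho}
(c+c_1)s-c_1\rho(s)=\beta''(s).
\end{equation}
Then $\rho$ is an increasing diffeomorphism of $\R$ with $\rho(s)=s$ for $|s|\ge L$. We denote its inverse by $\theta$.

\emph{Step 2: A family of trial states.} For small $\delta>0$, let $\xi(x)=\tau(x)/\delta$ and
\[
v_\delta:=\kappa-\delta\,\theta(\xi)\,\varphi .
\]
This function equals $v_*$ outside the layer $U_\delta=\{|\tau|\le L\delta\}$, and $\mathfrak m(U_\delta)=O(\delta)$. In the layer, $v_\delta-v_*=O(\delta)$ and $\nabla v_\delta=-\theta'(\xi)\varphi\nabla\tau+O(\delta)$. Thus $\nabla v_\delta\cdot\nabla\tau\le-3c_3$ on $U$, for some $c_3>0$ independent of $\delta$. Fix $\eta>0$ with $\eta|\nabla\tau|\le c_3$ on $U$. Let $\mathcal K_\delta$ be the set of functions $\zeta$ on $\R^d$ which vanish outside $U_\delta$, satisfy $|\zeta|\le\delta$ and have Lipschitz constant at most $\eta$. It is convex, and compact in the uniform norm.

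For $\zeta\in\mathcal K_\delta$ we define
\begin{equation}\label{trial}
v:=v_\delta+\zeta+a\psi,\qquad\text{where $a=a(\zeta)$ is determined by }\mu(f'(v))=0 .
\end{equation}
To justify this, note that $a\mapsto\mu(f'(v_\delta+\zeta+a\psi))$ is continuous and strictly increasing on a fixed neighborhood of $0$. Normalized principal eigenfunctions are uniformly bounded, so $|\mu(q)-\mu(q')|\le C\norm{q-q'}_1$. Our function of $a$ therefore differs by $O(\delta^2)$ from $\mu(f'(v_*+a\psi))$, which vanishes at $a=0$ with positive derivative. Hence there is a unique small zero $a(\zeta)=O(\delta^2)$, and it depends continuously on $\zeta$.

From now on, $w_t$, $y_t$, $z_t$ and $B$ belong to the function \eqref{trial}. In particular $B(0)=B'(0)=0$. The symbols $O$ and $o$ refer to the limit in which $\delta$, $t$ and a further variable $r$ tend to zero, and they are uniform in $\zeta$. We have $\norm{v-v_*}_\infty=O(\delta)$ and $\norm{v-v_*}_p=o(\delta)$. As in \eqref{diff}, $z_t-\varphi=-R_{q_t}((q_t-f'(v_*))\varphi)$. Therefore
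\begin{equation}\label{expand}
\norm{z_t-\varphi}_X=O(\delta+|t|),\qquad\norm{w_t-t\varphi}_X=o(|t|),\qquad\norm{z_0-\varphi}_\infty=o(\delta).
\end{equation}

We check that Lemma \ref{lem:second} applies on an interval around $0$ which does not depend on $\delta$ or $\zeta$. Since $v-v_*$ is supported in a fixed compact set, $|y_t-v_*|\le C(\delta+|t|)e$. Hence, for any breakpoint $\kappa'$, the signs of $y_t-\kappa'$ and $v_*-\kappa'$ agree outside a small neighborhood of $\Gamma_{\kappa'}$. If $\kappa'\ne\kappa$, then $y_t=v_*+w_t$ in this neighborhood, and this is $C^1$-close to $v_*$. For $\kappa$ itself, we have $\nabla y_t\cdot\nabla\tau\le-c_3$ almost everywhere on $U$. In the flow coordinates this gives $\mathfrak m(U\cap\{|y_t-\kappa|\le h\})\le Ch$ for all $h>0$. As $y_t$ is uniformly Lipschitz in $t$, the assumptions of the lemma follow.

\emph{Step 3: Treating the position of the level set as a variable.} Write $f''=g_0+\mathbf 1_{(\kappa,\infty)}g_1$, where $g_1$ is a polynomial with $g_1(\kappa)=j_\kappa$, and $g_0$ has no breakpoint at $\kappa$. For small $t$ and $r$ define
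\[
\Phi(t,r):=\int\big(g_0(y_t)+\mathbf 1_{\{\tau<r\}}\,g_1(y_t)\big)z_t^3 .
\]
By \eqref{B2},
\begin{equation}\label{BPhi}
|B''(t)-\Phi(t,r)|\le C\,\mathfrak m\big(\{y_t>\kappa\}\,\triangle\,\{\tau<r\}\big).
\end{equation}
Lemma \ref{lem:coarea}, with $H=r-\tau$ and with $H=y_t-\kappa'$ for $\kappa'\ne\kappa$, shows that $\Phi$ is $C^{1,1}$. Note that this only uses the Lipschitz continuity of $v$ near $\Gamma$. We obtain
\[
\partial_r\Phi=\int_{\{\tau=r\}}\frac{g_1(y_t)z_t^3}{|\nabla\tau|}\,dS=-c_1+o(1).
\]
Moreover $f''(y_t)\to f''(v_*)$ in $L^p(\Omega)$. By \eqref{B2}, $\dot z_t$ therefore converges uniformly to the function $\dot z_0$ that belongs to $v_*$. Thus $\partial_t\Phi$ converges to the expression \eqref{B3} for $B_*'''(0)$ with the surface term of $\kappa$ omitted, that is,
\[
\partial_t\Phi=c+c_1+o(1).
\]
Finally, $\{\tau<0\}=\{v_*>\kappa\}$, and $v$ and $v_*$ lie on the same side of every breakpoint of $g_0$. Comparing $\Phi(0,0)$ with $B_*''(0)=0$ and using \eqref{expand}, we find $\Phi(0,0)=o(\delta)$. Altogether,
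\begin{equation}\label{Phi}
\Phi(t,r)=(c+c_1)t-c_1r+o(\delta+|t|+|r|).
\end{equation}

By \eqref{rho}, \eqref{Phi} and the implicit function theorem, the equation
\begin{equation}\label{rhozeta}
\Phi\big(\delta s,\delta\rho_\zeta(s)\big)=\delta\beta''(s),\qquad|s|\le5,
\end{equation}
defines, for small $\delta$, a unique $C^{1,1}$ function $\rho_\zeta$ with values in $[-2L,2L]$. The formulas for the derivatives of $\Phi$ give $\norm{\rho_\zeta-\rho}_{C^1}=o(1)$. Its inverse $\theta_\zeta$ is thus defined and $C^{1,1}$ on $\rho([-4,4])$, and there $\norm{\theta_\zeta-\theta}_{C^1}=o(1)$.

\emph{Step 4: The fixed point.} We want $y_t(x)$ to pass through $\kappa$ exactly at $t=t(x):=\delta\theta_\zeta(\xi(x))$. Fix $\chi\in C_c^\infty((-4,4))$ equal to $1$ on $[-3,3]$, and set
\[
(\mathcal T\zeta)(x):=\chi(\theta(\xi))\,\big[\delta\theta(\xi)\varphi(x)-w_{t(x)}(x)\big]
\]
where $|\theta(\xi)|<4$, and $\mathcal T\zeta=0$ elsewhere. This function is supported in $U_\delta$. By Lemma \ref{lem:second} and Step 3 it belongs to $C^{1,1}$, although $\zeta$ is only Lipschitz.

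The bracket equals $\delta(\theta-\theta_\zeta)(\xi)\varphi-(w_t-t\varphi)|_{t=t(x)}$, which is $o(\delta)$ by \eqref{expand}. Its gradient is
\[
(\theta'-\theta_\zeta')(\xi)\,\varphi\nabla\tau+\delta(\theta-\theta_\zeta)(\xi)\nabla\varphi-\Big[(z_t-\varphi)\,\theta_\zeta'(\xi)\nabla\tau+\nabla_x(w_t-t\varphi)\Big]_{t=t(x)}=o(1).
\]
The gradient of the cutoff factor is $O(1/\delta)$. Hence $\norm{\mathcal T\zeta}_\infty=o(\delta)$ and $\norm{\nabla\mathcal T\zeta}_\infty=o(1)$, so $\mathcal T$ maps $\mathcal K_\delta$ into itself for small $\delta$.

The map $\mathcal T$ is also continuous. Indeed, if $\zeta_n\to\zeta$ uniformly, then the trial states converge uniformly, and by Lemma \ref{lem:red}(iii) so do $w_t$ and $z_t$. The functions $\Phi$ converge pointwise by dominated convergence. Since $\partial_r\Phi\le-c_1/2$, the functions $\rho_{\zeta_n}$ converge pointwise. They are uniformly bi-Lipschitz, so they and their inverses converge uniformly.

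Schauder's theorem yields a fixed point $\zeta=\mathcal T\zeta$, which we fix from now on. Then $v-v_*$ is a compactly supported $C^{1,1}$ function. Thus $v\in X$ and
\[
u:=-\Delta v+f(v)\in L^\infty(\Omega).
\]
Since $\zeta=o(\delta)$, we also have, by \eqref{expand},
\begin{equation}\label{yexp}
y_t-\kappa=\big(t-\delta\theta(\xi)\big)\varphi+o(\delta+|t|)\qquad\text{uniformly on }U.
\end{equation}

\emph{Step 5: The reduced function for $|t|\le2\delta$.} We claim that
\begin{equation}\label{sets}
\{y_{\delta s}>\kappa\}=\{\tau<\delta\rho_\zeta(s)\}\qquad\text{for }|s|\le2 .
\end{equation}
Outside $U$, both sets agree with $\{v_*>\kappa\}$. On the part of $U$ where $|\theta(\xi)|>3$, both agree with $\{\theta(\xi)<0\}$, by \eqref{yexp} and because $\rho_\zeta([-2,2])\subset\rho((-3,3))$. Where $|\theta(\xi)|\le3$, the fixed point equation reads $v(x)=\kappa-w_{t(x)}(x)$, so that
\[
y_{\delta s}(x)-\kappa=w_{\delta s}(x)-w_{t(x)}(x).
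\]
By \eqref{expand}, $z_t>0$ on $U$. The right-hand side is therefore positive if and only if $s>\theta_\zeta(\xi)$, which means $\xi<\rho_\zeta(s)$. This proves \eqref{sets}.

Now \eqref{BPhi} and \eqref{rhozeta} give $B''(\delta s)=\delta\beta''(s)$. Both $B$ and $\beta$ vanish at $0$ together with their first derivatives. Hence
\begin{equation}\label{exact}
B(\delta s)=\delta^3\beta(s)\qquad\text{for }|s|\le2 .
\end{equation}

\emph{Step 6: There are no further solutions.} Let $|t|\ge2\delta$ and $r=\delta\rho(t/\delta)=O(|t|)$. By \eqref{yexp} and the Lipschitz continuity of $\rho$, the sets $\{y_t>\kappa\}$ and $\{\tau<r\}$ differ only where $|\tau-r|=o(|t|)$. This is a set of measure $o(|t|)$. By \eqref{BPhi}, \eqref{Phi} and \eqref{rho},
\[
B''(t)=\delta\beta''(t/\delta)+o(|t|).
\]
In view of \eqref{betasign}, there is $t_2>0$, independent of $\delta$, such that $tB''(t)>0$ for $2\delta\le|t|\le t_2$. By \eqref{betasign} and \eqref{exact} we also have $\pm B(\pm2\delta)>0$ and $B'(\pm2\delta)>0$. Hence $B$ has no zero with $2\delta\le|t|\le t_2$.

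As $\delta\to0$, we have $v\to v_*$ uniformly. The differences $y-v$, $y\in\Sigma_f(u)$, are bounded in $X$, and each of their uniform limit points solves $-\Delta w+F_{v_*}(\cdot,w)=0$. By Proposition \ref{prop:cusp}, the only such $w$ is zero. So for small $\delta$, every element of $\Sigma_f(u)$ has the form $y_t$ with $|t|\le t_2$ and $B(t)=0$. The theorem now follows from \eqref{exact} and Lemma \ref{lem:red}(ii), with $Y(s)=y_{\delta s}$.
\end{proof}

\begin{remark}
Take for $\beta_0$ a cutoff of $\exp(-1/s^2)\sin(1/s)$. Then, in the situation of Theorem \ref{thm:main}{\rm(ii)}, a single bounded control has infinitely many strictly stable states. Any finite number of them persists under small perturbations, by the implicit function theorem. For every $m$, the controls with at least $m$ strictly stable states thus contain a nonempty open subset of $L^\infty(\Omega)$.
\end{remark}

\section{Implications for approximate directional derivatives and other smoothings}\label{sec:impl}

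\subsection{Box constraints and the auxiliary equation}
The algorithm of \cite[Section 4]{DHP} leaves the state equation intact and smooths the ReLU only inside the directional derivative of the network. Let $\NN(t)=b_0+\sum_ia_i\sigma(w_it+b_i)$, and consider the constant control $\bar u=\NN(0)$, whose state is zero. The smoothed derivative at this state is
\[
\mathcal D_\epsilon(0;s)=\sum_{i:\,b_i>0}a_iw_is+\sum_{i:\,b_i=0}a_i\sigma_\epsilon(w_is).
\]
The set $\Pi_\epsilon(\bar u;h)$ of approximate directional derivatives consists of the solutions $z\in H_0^1(\Omega)$ of $-\Delta z+\mathcal D_\epsilon(0;z)=h$. It is noted in \cite[Remark 4.7]{DHP} that this set may have several elements, and uniqueness is assumed in \cite[Section 4.2]{DHP}. In fact it can be as large as $S_\epsilon$.

\begin{corollary}\label{cor:box}
Let $\NN$ be as above and monotonically increasing, let $\sigma_\epsilon$ be given by \eqref{quad}, and suppose that $\inf_s\partial_s\mathcal D_1(0;s)<-\lambda_1$. For every nonempty compact $K\subset\R$ there are $h\in L^\infty(\Omega)$ and a set $\Sigma\subset X$, homeomorphic to $K$, such that
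\[
S_\epsilon(\bar u+\epsilon h)=\Pi_\epsilon(\bar u;\epsilon h)=\epsilon\Sigma\qquad\text{for all small }\epsilon>0 .
\]
In particular, these controls satisfy any fixed constant bounds $u_a<\bar u<u_b$ for small $\epsilon$.
\end{corollary}

\begin{proof}
The function $f=\mathcal D_1(0;\cdot)$ is piecewise quadratic. Outside a bounded interval it agrees with the monotone function $\NN'(0;\cdot)$. As in the proof of Theorem \ref{thm:main}, it satisfies (H), and there is $h\in L^\infty(\Omega)$ such that $\Sigma=\Sigma_f(h)$ is homeomorphic to $K$. Since $\mathcal D_\epsilon(0;s)=\epsilon f(s/\epsilon)$, we have $\Pi_\epsilon(\bar u;\epsilon h)=\epsilon\Sigma$.

For small $\epsilon$, the identity $\NN_\epsilon(s)=\NN(0)+\mathcal D_\epsilon(0;s)$ holds on a fixed neighborhood of $s=0$. By \eqref{barrier} and $\sup|\NN_\epsilon-\NN|\le C\epsilon$, all elements of $S_\epsilon(\bar u+\epsilon h)$ are uniformly $O(\epsilon)$. So are those of $\epsilon\Sigma$, and hence the two sets coincide.
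\end{proof}

As an example, consider the representation $\NN(t)=2\sigma(5t)-\sigma(9t)-\sigma(t)$ of the zero function from \cite[Figure 2]{DHP}. The derivative $\NN_\epsilon'$ is odd and piecewise affine. At its positive breakpoints $\epsilon/18$, $\epsilon/10$ and $\epsilon/2$, it takes the values $-16/9$, $2/5$ and $0$. Thus $\Lambda_\epsilon=16/9$ for every $\epsilon$. On the square $\Omega=(0,4)^2$ we have
\[
\lambda_1=\frac{\pi^2}{8}<\frac{16}{9}<\frac{5\pi^2}{16}=\lambda_2,
\]
so both Theorem \ref{thm:main}(iii) and Corollary \ref{cor:box} apply.

\begin{remark}
The function $\beta_0=s^3k$ used above has zero derivative at all its zeros. At each $z\in\Pi_\epsilon(\bar u;\epsilon h)$, the operator $-\Delta+\partial_s\mathcal D_\epsilon(0;z)$ therefore has a positive function in its kernel. If $g\ge0$ and $g\ne0$, the adjoint equation with right-hand side $-g$ has no solution, although $\norm z_X=O(\epsilon)$. Hence the local monotonicity assumption in \cite[Lemma 4.12]{DHP} cannot be dropped.
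\end{remark}

\subsection{Other smoothings}
Theorem \ref{thm:main}(ii) does not extend to all canonical smoothings. For the Softplus function and $\Lambda_\epsilon<\lambda_2$, the Lyapunov--Schmidt reduction along $\varphi_1$ is global and real analytic. The compact set $S_\epsilon(u)$ is then finite for every $u\in L^\infty(\Omega)$. On the other hand, more differentiability alone does not bound the number of states.

\begin{theorem}\label{thm:local}
Let $\sigma_\epsilon(t)=\epsilon\sigma_1(t/\epsilon)$ be a canonical smoothing with $\sigma_1'=\sigma'$ outside a bounded interval. There is $A\in\R$, depending only on $\sigma_1$ and $\Omega$, such that the network $\NN(t)=A(2\sigma(t)-\sigma(2t))\equiv0$ has the following property. For every $m$ there is $h\in L^\infty(\Omega)$ such that $S_\epsilon(\epsilon h)$ contains at least $m$ strictly stable solutions for all $\epsilon>0$.
\end{theorem}

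\begin{proof}
By scaling we may assume $\epsilon=1$. Let $k(t)=\pm2(\sigma_1'(t)-\sigma_1'(2t))$, with the sign chosen such that $\int_\R k\le0$. This function is continuous and supported in some interval $[-b,b]$. It is not zero, since otherwise $\sigma_1'(t)=\sigma_1'(2^{-j}t)\to\sigma_1'(0)$ for all $t$. Hence not all of its moments $k_j=\int_\R k(r)r^j\,dr$ vanish. It follows that the operator
\[
(\mathcal LP)(s):=\int_\R k(r+s)P(r)\,dr=\sum_j\frac{k_j}{j!}P^{(j)}(-s)
\]
maps the space of polynomials onto itself.

There is a polynomial $P_0$, positive on $I=[-b-1,b+1]$, for which $\mathcal LP_0$ is a negative constant. If $k_0<0$, take a constant. If $k_0=0$, solve $\mathcal LP=-1$ and add a large constant. We normalize $\int_IP_0=1/2$. We then choose $A$ such that $f=\NN_1$ satisfies $f'=|A|k$ and $|A|\mathcal LP_0=-\lambda_1$. We decrease the constant $t_0$ of Lemma \ref{lem:red} so that $\norm{w_t}_\infty\le1$.

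Since $\int\varphi_1^{j+1}>0$ for all $j$, there is a polynomial $Q$ with $Q(0)=0$ such that $\pi(t):=\int Q(t\varphi_1)\varphi_1$ has $m$ zeros in $(-t_0,t_0)$ with $\pi'>0$. Choose a polynomial $P_1$ with $|A|\mathcal LP_1=Q'$. For small $\eta>0$, let $\nu_\eta$ be the probability measure with density $P_0+\eta P_1$ on $I$ and with its remaining mass at $b+2$. Then
\[
F_{\nu_\eta}(s)=-\lambda_1s+\eta Q(s)\qquad\text{for }|s|\le1 .
\]
Testing \eqref{fiber} with $\varphi_1$ gives $B(t)=\eta\int Q(w_t)\varphi_1$. As $\eta\to0$, Lemma \ref{lem:red}(iii) yields $w_t\to t\varphi_1$ and $z_t\to\varphi_1$, so $B/\eta\to\pi$ in $C^1$. Fix $\eta$ so small that $B$ has $m$ interior zeros with $B'>0$. Let $(v_n)\subset X$ generate $\nu_\eta$, as in Section \ref{sec:osc}. By Lemma \ref{lem:red}(iii), the reduced function of $v_n$ has the same property for large $n$. The claim follows from Lemma \ref{lem:red}(ii), with $h=-\Delta v_n+f(v_n)$.
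\end{proof}

\begin{remark}
Theorem \ref{thm:local} applies to the $C^2$ smoothing used in the computations of \cite[Section 5]{DHP}, and to convolution of the ReLU with the standard mollifier. According to \cite[Proposition 2.8(i)]{DHP}, in the arXiv version, the latter preserves monotonicity for all networks with one hidden layer. That statement needs an additional assumption, for instance that all nonzero inner weights have the same modulus. The reason is that smoothing the neuron $\sigma(wt+b)$ mollifies it at the scale $\epsilon/|w|$, which varies from neuron to neuron.
\end{remark}

\section{Conclusion}
For monotone networks $\NN:\R\to\R$ with one hidden layer and the piecewise quadratic smoothing, the loss of uniqueness anticipated in \cite{DHP} occurs as soon as the least slope of $\NN_\epsilon$ falls below $-\lambda_1$. From that point on, every nonempty compact subset of the line is a solution set up to homeomorphism. Under the corresponding slope condition, the same is true when only the directional derivative is smoothed.

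The effect requires overlapping smoothing intervals, since otherwise $\NN_\epsilon'$ interpolates linearly between slopes of $\NN$. All states for one control lie within $O(\epsilon)$ of each other, so the smoothed equation remains an accurate approximation. What fails is the existence of a single-valued control-to-state map, together with any bound on its number of branches. We do not claim that a given run of the descent algorithm meets the controls constructed here. Networks that depend on $x$, and the full list of solution sets for $\Lambda_\epsilon\ge\lambda_2$, are not covered by our results.

\end{document}
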